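\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Diff}{\mathrm{Diff}_0}

\title{Two Autonomous Neural ODE Blocks Are Universal\\ on Closed Manifolds of Dimension at Least Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural ODE on a manifold can use a vector field that varies with time, or it can stack blocks whose vector fields do not. We ask how many autonomous blocks are needed to approximate, in the uniform norm, every map that a time-dependent model can produce. We prove that on every closed connected manifold of dimension at least three the answer is exactly two, whatever the topology, and with no auxiliary coordinates. We also settle the circle and the orientable surfaces. The answer is again two on the circle and on the sphere, while in positive genus no fixed number of blocks suffices.
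\end{abstract}

\section{Introduction}

Neural ordinary differential equations \citep{chen} transform data by moving it along a learned vector field. When the data consists of directions, rotations or torsion angles, the field is taken tangent to a manifold $\M$, which leads to continuous normalizing flows on manifolds \citep{mathieu,lou}. If the field may depend arbitrarily on time, such a model approximates every diffeomorphism of $\M$ that is isotopic to the identity. A single \emph{autonomous} block, whose field is independent of time, cannot do so, however large its network is. Between these extremes lie stacks of $L$ autonomous blocks, the continuous analogue of residual networks with $L$ groups of tied weights. What is the least $L$ for which such stacks are universal on $\M$?

On a cube, \citet{rouhvarzi} show that one block is too few and that a number depending on the dimension is enough. On a closed manifold there is no spare room outside the data, and the support of a map cannot in general be shrunk to a point or moved off itself. One might therefore expect the required depth to grow with the dimension or with the topological complexity of $\M$.

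We show that from dimension three on it does neither: two blocks are necessary and sufficient (Theorem~\ref{thm:main}). Topology does matter in dimension two. The sphere needs two blocks, and every other closed orientable surface needs unboundedly many (Theorem~\ref{thm:low}). Thus no fixed depth is universal for a pair of angles, while depth two is universal for three or more angles.

The proof has two parts. First we construct a flow that sweeps $\M$ towards a low-dimensional skeleton. Running it backward and then forward, in two different coordinate systems, approximates every map that puts the skeleton in a certain standard position. We then show that any target map can be brought to this position by small perturbations and changes of coordinates, neither of which costs a block. Our results concern expressivity only, and we do not study width or training.

\section{Related work}

\citet{dupont} and \citet{zhang} describe limitations of neural ODEs and remove them by adding coordinates. Without extra coordinates, \citet{teshima} prove uniform universality for diffeomorphisms of Euclidean domains, with a number of blocks that depends on the target. The closest work in learning theory is that of \citet{rouhvarzi} mentioned above. \citet{liu} study finite interpolation by one autonomous flow and give an obstruction to uniform approximation, which we reuse for our lower bound. On manifolds, \citet{elamvazhuthi} obtain $L^2$ approximation by concatenated flows.

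In topology, the number of autonomous factors of a diffeomorphism is an example of a conjugation-invariant norm. On the identity component of the diffeomorphism group, all such norms are bounded for spheres and closed three-manifolds \citep{bip}, and more generally in dimensions other than two and four \citep{tsuboi08,tsuboi09,tsuboi12}. These results concern exact factorization. They imply that some finite depth is universal in those dimensions, but do not identify the least one. For general four-manifolds we know of no earlier finite bound. We borrow two ideas from these papers: telescoping products over disjoint copies of a set, and the removal of crossings between skeleta by moves along arcs. Our negative result for surfaces is a short deduction from the quasimorphisms of \citet{bhw}.

\section{Notation and assumptions}

Throughout, $\M\subset\R^n$ is a smooth, compact, connected manifold without boundary, of dimension $d\ge1$. It need not be orientable. Products of maps are compositions, and $[\sigma,T]=\sigma T\sigma^{-1}T^{-1}$. For a homeomorphism $h$ of $\M$ we put $|h|=\max_p\|h(p)-p\|$, so that $|h^{-1}|=|h|$.

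For an open set $U\subset\M$, let $G(U)$ be the group of endpoints of smooth isotopies that start at the identity and are supported in a compact subset of $U$. Our target class is $\Diff(\M)=G(\M)$, the set of time-one maps of smooth time-dependent fields. Open sets, components and small perturbations in $\Diff(\M)$ refer to the $C^\infty$ topology. Approximation refers to the uniform norm.

A \emph{flow map} is the time-one map of a smooth time-independent field. Let $\cS_L$ be the set of $f\in\Diff(\M)$ that are uniform limits of products of $L$ flow maps. Conjugates and inverses of flow maps are flow maps. Hence
\begin{equation}\label{eq:inv}
\cS_L \text{ is closed in } \Diff(\M) \text{ and invariant under conjugation and inversion.}
\end{equation}

Fix a locally Lipschitz activation function that is not a polynomial. A \emph{block} is the time-one map of $\dot p=\Pi_p f_\theta(p)$, where $f_\theta:\R^n\to\R^n$ is a feedforward network and $\Pi_p$ is the orthogonal projection onto $T_p\M$. We write $L(\M)$ for the least $L$ such that products of $L$ blocks approximate every element of $\Diff(\M)$, and $L(\M)=\infty$ if there is no such $L$.

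\section{Background}

\subsection{Neural vector fields}

Networks with one hidden layer and a continuous nonpolynomial activation are dense in the continuous functions on any compact set \citep{leshno}. This makes our question a geometric one.

\begin{lemma}\label{lem:neural}
A map $f\in\Diff(\M)$ is a uniform limit of products of $L$ blocks if and only if $f\in\cS_L$. In that case one hidden layer per block suffices.
\end{lemma}
\begin{proof}
If $X,X'$ are Lipschitz tangent fields and $X$ has Lipschitz constant $\ell$, then by Gr\"onwall's inequality their time-one maps differ by at most $e^{\ell}\max\|X-X'\|$. Every smooth tangent field is a uniform limit of fields $\Pi f_\theta$ with one hidden layer. Every field $\Pi f_\theta$ is Lipschitz and is a uniform limit of smooth tangent fields. Finally, composition is continuous in the uniform norm.
\end{proof}

\subsection{General position and handles}

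We use transversality, isotopy extension and Morse theory as in \citet{hirsch} and \citet{milnor}. In particular, a small perturbation makes submanifolds of dimensions $i$ and $j$ transverse, and hence disjoint if $i+j<d$. A generic one-parameter family keeps them disjoint if $i+j<d-1$. These perturbations can be localized, and can be omitted where the conclusion already holds.

The next fact belongs to the theory of thickenings \citep{wall}. We include its proof.

\begin{lemma}\label{lem:product}
Let $H$ be a compact $d$-manifold built from handles of index at most $k$, where $2k<d$. Up to rounding corners, $H\cong N\times[-1,1]$ for a compact $(d-1)$-manifold $N$ built from handles of index at most $k$.
\end{lemma}
\begin{proof}
Attach the handles in order of index. The claim is clear for $0$-handles. Suppose that a $j$-handle, $1\le j\le k$, is attached to $N\times[-1,1]$, where $N$ has a spine of dimension at most $j$.

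Since $(j-1)+j<d-1$, the attaching sphere $S^{j-1}$ can be moved off the spines of $N\times\{\pm1\}$, and then into $\partial N\times(-1,1)$. There it is homotopic to an embedding in $\partial N\times\{0\}$, because $2(j-1)<d-2$. It is isotopic to that embedding, because $2(j-1)+2\le d-1$.

Read in the attaching framing, the vertical normal vector is a map $S^{j-1}\to S^{d-j-1}$. This map is null-homotopic, since $2j<d$. We may therefore deform the framing until its last vector is vertical. The handle is now the product of $[-1,1]$ with a $j$-handle attached to $N$.
\end{proof}

\section{Universality of two blocks}

In this section $d\ge3$ and $k=\lfloor(d-1)/2\rfloor\ge1$. When $d$ is even we write $d=2m$, so that $k=m-1$.

\subsection{A reference field}\label{sec:field}

Take a self-indexing Morse function on $\M$. Lemma~\ref{lem:product} applies to the union of the handles of index at most $k$. Turning the function upside down, it also applies to those of index at least $d-k$. If $d$ is odd, no critical points remain. If $d$ is even, the remaining ones have index $m$ and lie on one level, and we call them \emph{saddles}. We obtain disjoint sets $H_i=N_i\times[-1,1]$, $i=0,1$, and a descending gradient-like field $X$ with the following properties.

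\begin{itemize}
\item[(X1)] With $z$ the coordinate on $[-1,1]$, we have $X=Y_0-z\partial_z$ on $H_0$ and $X=-(Y_1-z\partial_z)$ on $H_1$. Here $Y_i$ is the descending gradient of a self-indexing Morse function on $N_i$ with indices at most $k$, and it points inward along $\partial N_i$. Let $K_i\subset N_i$ be its attractor, the union of its unstable manifolds. We identify $K_i$ with $K_i\times\{0\}$.

\item[(X2)] An orbit through a point outside $H_0\cup H_1$ enters $H_0$ or tends to a saddle in forward time. It enters $H_1$ or tends to a saddle in backward time. Let $A$ and $B$ be the unions of the unstable and of the stable manifolds of the saddles, with the saddles deleted. Then $A\cap B=\emptyset$. The saddles have disjoint charts $\{\|x\|,\|y\|\le1\}\subset\R^m\times\R^m$ outside $H_0\cup H_1$, in which $X=-x\cdot\partial_x+y\cdot\partial_y$. These charts meet $A$ only in $\{x=0\}$ and $B$ only in $\{y=0\}$.

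\item[(X3)] $A$ misses $K_0\times[-1,1]$, and $B$ misses $K_1\times[-1,1]$.
\end{itemize}

To arrange (X3), consider a level hypersurface just above $H_0$. It has dimension $2m-1$. Both $A$ and the orbits through $K_0\times\{\pm1\}$ meet it in sets of dimension at most $m-1$, so a perturbation of $X$ in a collar separates them. The flow of $Y_0$ preserves the complement of $K_0$, which gives the claim for $A$. For $B$ use a collar below $H_1$.

Define the compact sets
\[
Z=K_0\cup K_1\cup\{\text{saddles}\},\qquad P=Z\cup A,\qquad Q=Z\cup B .
\]
Then $P\cap Q=Z$, and $P=Q=Z$ when $d$ is odd. The set $Z$ is a finite union of submanifolds of dimension at most $k$. Near a point of a $k$-dimensional piece it coincides with that piece. The sets $A$ and $B$ are $m$-dimensional submanifolds, closed in $\M\setminus Z$. Put
\[
\Omega_1=\{f\in\Diff(\M): f(Z)\cap Q=f(P)\cap Z=\emptyset\},\qquad
\Omega_2=\{f\in\Omega_1: f(A)\pitchfork B\}.
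\]
Both sets are open, and they are dense by general position.

We single out one element $s=s_+s_-$ of $\Omega_2$. The map $s_+$ is the flow map of a small field made of the following pieces:
\begin{itemize}
\item a multiple of $\partial_z$, supported in $\operatorname{int}N_0\times(-\frac12,\frac12)$ and nonzero on $K_0$;
\item inside each saddle chart, a multiple of $\partial_{x_1}$ that is constant and nonzero near the saddle.
\end{itemize}
The map $s_-$ is defined in the same way from $H_1$ and $\partial_{y_1}$. By (X3), the maps $s^{\pm1}$ move $K_0\cup K_1$ off $P\cup Q$. They move each saddle to a point with $x\ne0$ and $y\neq0$. The sets $s(A)$ and $B$ meet only in the saddle charts, and do so transversally because $s$ is close to the identity. Thus $s\in\Omega_2$.

\subsection{Maps in standard position}

We first stop the reference flow near $K_0$ and $K_1$. This makes its long-time maps equicontinuous away from the invariant manifolds.

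\begin{lemma}\label{lem:stop}
Let $O$ be a neighborhood of $Z$. There are a smooth flow $\varphi^t$, compact sets $\Lambda_i\subset\operatorname{int}H_i$ of fixed points, and compact sets $P'\subset P\cup O$ and $Q'\subset Q\cup O$, each containing $\Lambda_0\cup\Lambda_1$, with the following properties.
\begin{itemize}
\item[(i)] As $t\to\infty$, the sets $\varphi^t(H_0)$ decrease to $\Lambda_0$. On compact subsets of $\M\setminus Q'$, the maps $\varphi^t$ converge uniformly to a map into $\Lambda_0$. On compact subsets of $\M\setminus P'$, the maps $\varphi^{-t}$ converge uniformly to a map into $\Lambda_1$.
\item[(ii)] The pair $(u_+,u_-)=(s_+,s_-)$ is \emph{admissible}. This means that for every $\varepsilon>0$ we can write $u_+=vg$ and $u_-=aw$, where
\[
g\in G(\M\setminus Q'),\qquad a\in G(\M\setminus P'),\qquad w\in G(\M\setminus H_0),
\]
and where $|\varphi^tv\varphi^{-t}|<\varepsilon$ and $|\varphi^{-t}w\varphi^t|<\varepsilon$ for all large $t$.
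\end{itemize}
\end{lemma}
\begin{proof}
The flow of $Y_0$ identifies $N_0\setminus K_0$ with $\partial N_0\times[0,\infty)$. Let $r$ be the second coordinate, and set $r=\infty$ on $K_0$. For a large $R$, take a cutoff $\chi(r)$ that equals $1$ for $r\le R$ and vanishes exactly for $r\ge R+1$. Take a cutoff $\eta(z)$ that equals $1$ for $|z|\le\frac12$ and $0$ near $\pm1$. On $H_0$, replace $X$ by
\[
\bigl(1-\eta(z)(1-\chi(r))\bigr)Y_0-z\partial_z ,
\]
and make the time-reversed change on $H_1$. Let $\varphi^t$ be the new flow and let $\Lambda_i=\{r\ge R+1,\ z=0\}\subset H_i$. Define $P'$ as the union of $\Lambda_0\cup\Lambda_1$ with the new unstable manifolds of the saddles. Define $Q'$ likewise with the stable manifolds.

By (X3), the orbits in $A$ enter $H_0$ through a compact set on which $r\le r_0$, for some finite $r_0$. They are unchanged until $r=R$, and from then on they stay in $\{r\ge R,\ |z|\le e^{r_0-R}\}$. For large $R$ this set and both $\Lambda_i$ lie in $O$. Hence $P'\subset P\cup O$, and symmetrically $Q'\subset Q\cup O$.

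After time $\log2$, all of $H_0$ lies in $\{|z|\le\frac12\}$. There the flow is the product of $\dot r=\chi(r)$ and $\dot z=-z$. So $\varphi^t$ converges uniformly on $H_0$ to a retraction onto $\Lambda_0$. Every point of $H_1\setminus\Lambda_1$ leaves $H_1$. By (X2), a compact subset of $\M\setminus Q'$ therefore enters $H_0$ in bounded time. Together with the time-reversed argument, this proves (i).

For (ii), multiply the field defining $s_+$, in each saddle chart, by a cutoff in $y$ that equals $1$ near $y=0$ and vanishes for $\|y\|\ge\delta$. Leave it unchanged on $H_0$. Let $v$ be the flow map of the resulting field, and $g$ the flow map of the remainder. Since $y$ is constant along both fields, $s_+=vg$. The remainder is supported in the charts and away from $\{y=0\}$, so $g\in G(\M\setminus Q')$.

We must bound $\|\varphi^t(v(p))-\varphi^t(p)\|$ when $v(p)\ne p$. If $p\in H_0$, the two points lie on one vertical segment in $\{|z|\le\frac12\}$, so the distance is $O(e^{-t})$. If $p$ is in a saddle chart, the two points have the same $y$, with $\|y\|\le\delta$. Their distance is $O(e^{-t})$ while they stay in the chart. If they leave, they do so together, at distance $O(\delta)$, through the compact set $\{\|y\|=1\}\subset\M\setminus Q'$. By (i), the maps $\varphi^t$, $t\ge0$, are equicontinuous on that set. A small $\delta$ thus gives the bound for all large $t$. The factorization of $s_-$ is symmetric.
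\end{proof}

\begin{lemma}\label{lem:comm}
Let $(u_+,u_-)$ be an admissible pair and let $\varepsilon'>0$. For every sufficiently large $t$ there is a diffeomorphism $\sigma$ such that $[\sigma,\varphi^t]$ is uniformly within $\varepsilon'$ of $u_+u_-$.
\end{lemma}
\begin{proof}
Fix $\varepsilon>0$ and the corresponding factors $v,g,a,w$. Let $g_\tau$ and $a_\tau$, $0\le\tau\le1$, be isotopies from the identity to $g$ and $a$, supported in compact sets $E_g\subset\M\setminus Q'$ and $E_a\subset\M\setminus P'$. Choose $t_0\ge0$ so that $U=\varphi^{t_0}(\operatorname{int}H_0)$ misses $E_a$. This is a forward-invariant neighborhood of $\Lambda_0$, and it misses the support of $w$.

Put $T=\varphi^t$. By Lemma~\ref{lem:stop}(i), for large $t$ the sets $T^j(E_g)$, $j\ge0$, are pairwise disjoint, and those with $j\ge1$ lie in $U$. The sets $T^{-j}(E_a)$, $j\ge0$, are also pairwise disjoint, and they miss $U$. For an integer $J$ define
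\[
\gamma=\prod_{j=0}^{J-1}T^jg_{1-j/J}T^{-j},\qquad
\alpha=\prod_{j=1}^{J}T^{-j}a_{1-(j-1)/J}^{-1}T^{j}.
\]
Since the supports are disjoint, $[\gamma,T]=ge$ and $[\alpha,T]=e'a$, where
\[
e=\prod_{j=1}^{J}T^jg_{1-j/J}\,g_{1-(j-1)/J}^{-1}T^{-j},\qquad
e'=\prod_{j=1}^{J}T^{-j}a_{1-(j-1)/J}^{-1}\,a_{1-j/J}T^{j}.
\]
The forward maps of the flow are equicontinuous on $E_g$, and the backward maps are equicontinuous on $E_a$. In each product the factors have disjoint supports. Hence $|e|,|e'|<\varepsilon$ for large $J$.

Let $w'=T^{-1}w^{-1}T$ and $\sigma=v\gamma w'\alpha$. Then
\[
[\sigma,T]=v\gamma\,(w'e'aw)\,(T\gamma^{-1}T^{-1})\,(Tv^{-1}T^{-1}).
\]
The first bracket is supported outside $U$ and the second inside $U$, so they commute. It follows that
\[
[\sigma,T]=u_+\,(ew'e')\,u_-\,(Tv^{-1}T^{-1}).
\]
For large $t$ the two brackets move points by less than $3\varepsilon$ and $\varepsilon$. The maps $u_\pm$ are uniformly continuous and do not depend on $\varepsilon$, so a small $\varepsilon$ proves the claim.
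\end{proof}

Let $G_P$ be the group of endpoints of isotopies that start at the identity, are compactly supported in $\M\setminus Z$, and preserve the set $P$ at all times. Define $G_Q$ in the same way. Note that $G(\M\setminus P)\subset G_P$ and $G(\M\setminus Q)\subset G_Q$.

\begin{lemma}\label{lem:coset}
The component of $\Omega_2$ that contains $f_0$ is $G_Qf_0G_P$.
\end{lemma}
\begin{proof}
This double coset is path connected and lies in $\Omega_2$. Conversely, let $f_t$ be a smooth path in $\Omega_2$, generated by the fields $V_t$. We split $V_t=V_t'+V_t''$, so that $V'_t$ vanishes near $Z$ and is tangent to $B$, while $V''_t$ vanishes near $f_t(Z)$ and is tangent to $f_t(A)$.

Such a splitting exists near each $(t,p)$. If $p\notin f_t(P)$, take $V'=0$. If $p\notin Q$, take $V''=0$. Otherwise $p$ is a transverse intersection of $f_t(A)$ and $B$, and we use time-dependent coordinates in which these are complementary coordinate planes. A finite partition of unity on $[0,1]\times\M$ gives a global splitting.

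Let $h_t\in G_Q$ be generated by $V_t'$. The isotopy $f_t^{-1}h_tf_0$ is generated by $-f_t^*V_t''$, so it lies in $G_P$. Thus $f_1\in h_1f_0G_P$.
\end{proof}

\begin{proposition}\label{prop:base}
The component of $\Omega_2$ that contains $s$ lies in $\cS_2$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:coset}, each of its elements is conjugate to $sc^{-1}$ for some $c\in G_QG_P$. Multiplying the two isotopies gives an isotopy $c_t$ from the identity to $c$. It is the identity on an open neighborhood $W$ of $Z$, and $c_t(P)\cap Q=Z$ for all $t$.

The compact set $\bigcup_tc_t(P\setminus W)$ therefore misses $Q$. Multiply the generating field of $c_t$ by a cutoff that equals $1$ near this set and $0$ near $Q$. The resulting isotopy agrees with $c_t$ near $P$. Hence $c=ga$ with $g\in G(\M\setminus Q)$ and $a\in G(\M\setminus P)$.

Apply Lemma~\ref{lem:stop} with $O$ disjoint from the supports of these two isotopies. Then $(g,a)$ is admissible, with $v=w=\mathrm{id}$, and so is $(s_+,s_-)$. Lemma~\ref{lem:comm} gives a common $T=\varphi^t$ and maps $\sigma_1,\sigma_2$ for which $[\sigma_1,T]$ and $[\sigma_2,T]$ are as close as we wish to $s$ and $c$. So $sc^{-1}$ is approximated by
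\[
[\sigma_1,T][\sigma_2,T]^{-1}=(\sigma_1T\sigma_1^{-1})(\sigma_2T^{-1}\sigma_2^{-1}),
\]
which is a product of two flow maps. We conclude by \eqref{eq:inv}.
\end{proof}

\subsection{Reaching the standard position}

We now pass from one component to the next. By transversality, two kinds of walls separate components.

\paragraph{Crossings.}
A generic path in $\Diff(\M)$ with endpoints in $\Omega_1$ leaves $\Omega_1$ at finitely many times. At each of them, either $f_t(Z)$ crosses $Q$ or $f_t(P)$ crosses $Z$, at a single point. Only the top-dimensional pieces are involved, since only their dimensions add up to $d-1$. Let $f_*$ be the map at a crossing of the first type. In a box with coordinates $(x,y,z)\in\R^k\times\R^{d-1-k}\times\R$ we have
\[
f_*(Z)=\{y=0,\ z=0\},\qquad Q=\{x=0,\ z=0\}.
\]
If $d$ is even, the crossing point is in $B$, and we take the box disjoint from $Z$. The second type becomes the first when we invert the maps and exchange $P$ with $Q$.

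\paragraph{Tangencies.}
A generic path in $\Omega_1$ with endpoints in $\Omega_2$ leaves $\Omega_2$ at finitely many times. Indeed, $\{(t,p):p\in A,\ f_t(p)\in B\}$ is a compact curve, on which $t$ is a Morse function with distinct critical values. At a critical value there is one quadratic tangency. In a box disjoint from $Z\cup f_*(Z)$, with coordinates $(x,y,\xi,z)\in\R^{m-1}\times\R^{m-1}\times\R\times\R$, we have
\[
f_*(P)=\{y=0,\ z=\xi^2\},\qquad Q=\{x=0,\ z=0\}.
\]

\medskip
We call two components \emph{adjacent} if they lie on the two sides of such a wall. They are components of $\Omega_1$ for a crossing, and of $\Omega_2$ for a tangency. A wall can be passed by a move with very thin support, in the following sense.

\begin{definition}
A compact set $\Delta$ \emph{guides} $f$ into a component $C$ if, for every open neighborhood $O$ of $\Delta$, there is $b\in G(O)$ with $bf\in C$.
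\end{definition}

In either box, call a compactly supported diffeomorphism \emph{vertical} if it changes only $z$. Vertical diffeomorphisms form a convex set. Let $b_\tau$ be the flow of a cutoff of $\partial_z$ that equals $\partial_z$ near the origin. In the family $b_\tau f_t$, the wall is locally a smooth curve transverse to both parameter axes. Hence, for small $\tau\neq0$, the maps $b_\tau f_*$ and $b_{-\tau}f_*$ represent the two adjacent components. The first is guided into the component of the second by the following set $\Delta_0$.
\begin{itemize}
\item For a crossing, $\Delta_0$ is the segment of the $z$-axis from $0$ to $\tau$. Push the moving sheet along it, just past $z=0$.
\item For a tangency with $\tau>0$, it is the same segment. Push the sheet down by a narrow, radially decreasing bump in $(x,\xi)$. This finger move creates two intersections.
\item For a tangency with $\tau<0$, it is the disc $\{x=y=0,\ \xi^2+\tau\le z\le0\}$. Raise the sheet across it, just past $z=0$. This Whitney move removes two intersections.
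\end{itemize}
Each move $b$ can be made vertical. To see that it ends in the right component, interpolate linearly between $bb_\tau$ and $b_{-\tau}$, and consider the height of the sheet over $\{x=0\}$. In the first and third cases this height never vanishes. In the second it is negative at $\xi=0$, has positive derivative in $|\xi|$ on a punctured interval around $0$, and is positive outside that interval. It therefore always has exactly two simple zeros.

Composing $f$ with $b$ could require further blocks. The next two lemmas show that \emph{conjugating} by $b$ achieves the same change of component.

\begin{lemma}\label{lem:cross}
Let $C,C'$ be adjacent components of $\Omega_1$. If $C\subset\cS_2$, then $C'\subset\cS_2$.
\end{lemma}
\begin{proof}
By invariance under inversion, we may assume that the crossing is of the first type. Let $f_0\in C'$ and $\Delta_0$ be the map and the arc just constructed. Given $f\in C'$, join $f_0$ to $f_1=f$ by a path $f_t$ in $C'$. Isotopy extension gives an isotopy $h_t$, supported off $Q$, with $h_tf_0=f_t$ on $Z$.

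The arc $\Delta=h_1(\Delta_0)$ guides $f$ into $C$. Indeed, if $b$ is supported in the box and $bf_0\in C$, then the path $h_tbh_t^{-1}f_t$ stays in $\Omega_1$. It sends $Z$ to $h_tbf_0(Z)$, which misses $Q$. For odd $d$ this is the only condition. For even $d$ the other condition holds because $h_tbh_t^{-1}$ is supported off $Z$.

We next arrange that
\begin{equation}\label{eq:free}
f(\Delta)\cap(Q\cup\Delta)=\emptyset .
\end{equation}
We do so by precomposing $f$ with an arbitrarily small isotopy that preserves $Z$. This leaves the set $f(Z)$ unchanged and keeps $f(P)$ off $Z$, so $\Delta$ remains a guide. The arc meets $Q$ only at one endpoint $p$, and meets $f(Z)$ only at the other endpoint $q$. If $p\in Z$, then $f(p)\in Q\cup\Delta$ only when $f(p)=q$. We exclude this by sliding $p$ within its $k$-dimensional piece of $Z$. The rest of the arc lies outside $Z$. There general position gives \eqref{eq:free}, since $1+\dim Q<d$ and $1+1<d$.

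Choose a neighborhood $O$ of $\Delta$ with $f(O)\cap(Q\cup O)=\emptyset$. Choose $b\in G(O)$ with $bf\in C$, and an isotopy $\beta_t$ in $O$ from the identity to $b$. The map $bf\beta_t^{-1}$ agrees with $bf$ outside $O$. It sends $O$ onto $f(O)$, which misses $Q$. So it stays in $\Omega_1$, and $bfb^{-1}\in C$. By \eqref{eq:inv}, the perturbed map $f$ lies in $\cS_2$, and hence so does the original one.
\end{proof}

\begin{lemma}\label{lem:tan}
Let $d=2m\ge4$, and let $C,C'$ be adjacent components of $\Omega_2$. If $C\subset\cS_2$, then $C'\subset\cS_2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:coset}, $C=G_QCG_P$. This has two consequences.
\begin{itemize}
\item[(a)] If $\Delta$ guides $f$ into $C$, and $h\in G_Q$, $h'\in G_P$, then $h(\Delta)$ guides $hfh'$ into $C$.
\item[(b)] If $\Delta$ guides $f$ into $C$ and $\Delta\cap P=\emptyset$, then $f\in\cS_2$. Indeed, the move $b$ can be taken in $G(\M\setminus P)\subset G_P$, and then $bfb^{-1}\in C$.
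\end{itemize}

Let $f\in C'$. Since $\cS_2$ is closed, we may assume that $f(A)$ is transverse to $A$. By Lemma~\ref{lem:coset} and (a), a diffeomorphic copy of the local model provides an arc or a disc $\Delta$ that guides $f$ into $C$. It misses $Z\cup f(Z)$. Its boundary lies in $f(A)\cup B$, and its interior misses $f(P)\cup Q$.

We may move $\Delta$ by any isotopy that is supported off $Z\cup f(Z)$ and preserves both $f(A)$ and $B$. Its endpoint $h$ satisfies $h\in G_Q$ and $f^{-1}h^{-1}f\in G_P$, so $h(\Delta)$ still guides $f$ by (a). The part of $\partial\Delta$ in $B$ already misses $P$. The part in $f(A)$ has dimension at most $1<m$, so we can move it off the countable set $f(A)\cap A$. We then make the interior of $\Delta$ transverse to $A$. If $\dim\Delta+m<2m$, this gives $\Delta\cap P=\emptyset$, and (b) finishes the proof.

In the remaining case $d=4$, and $\Delta$ is a disc that meets $P$ in finitely many interior points $q_i\in A$. We push these intersections across the boundary, a standard operation in four dimensions \citep{fq}, and check that conjugation can realize it. Extend $\Delta$ slightly within the plane of the local model. In this surface choose disjoint arcs that start at the $q_i$, cross the edge of $\Delta$ lying in $f(A)$ once and transversally, and end just outside $\Delta$. Their union $\Gamma$ misses $Q$, and meets $P$ only at the $q_i$.

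By (a), precomposing $f$ with a small element of $G_P$ keeps $\Delta$ a guide. We use this to arrange that
\[
f(\Gamma)\cap(Q\cup\Delta)=\emptyset .
\]
The surface $f(A)$ meets $Q\cup\Delta$ in an arc and finitely many points. We first slide the $q_i$ within $A$ so that their images avoid this set. The rest of $\Gamma$ lies outside $P$, where general position applies because $1+2<4$.

Take a neighborhood $O$ of $\Gamma$ that misses $Q$ and satisfies $f(\overline O)\cap(Q\cup\Delta)=\emptyset$. Take a flow $u_t$, supported in $O$, that is tangent to the extended disc and nowhere points out of $\Delta$, such that $u=u_1$ carries the outer end of each arc to $q_i$. Then
\[
u(\Delta)\subset\Delta\setminus\{q_i\}_i,\qquad\text{and so}\qquad u(\Delta)\cap P=\emptyset .
\]

Suppose that $b$ is supported near $\Delta$, away from $f(\overline O)$, and that $bf\in C$. The path $bfu_t^{-1}$ varies only on $O$, which it sends onto $f(O)$, away from $Q$. It therefore stays in $C$. This shows that $\Delta$ guides $fu^{-1}$ into $C$. Since $u\in G_Q$, (a) shows that $u(\Delta)$ guides $ufu^{-1}$ into $C$. By (b) we get $ufu^{-1}\in\cS_2$, and \eqref{eq:inv} completes the proof.
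\end{proof}

\subsection{The main theorem}

The lower bound is the argument of \citet{liu}, which works on any manifold.

\begin{lemma}\label{lem:one}
In every dimension $d\ge1$ we have $\cS_1\ne\Diff(\M)$.
\end{lemma}
\begin{proof}
Take disjoint closed balls $D_1,D_2$ and $f\in\Diff(\M)$ that maps each into the interior of the other. Such a map is obtained by shrinking both balls towards their centers and then exchanging the centers. On the circle the exchange is a half-turn.

A flow map $\psi^1$ close enough to $f$ has the same property, so $\psi^2(D_1)\subset\operatorname{int}D_1$. By Brouwer's theorem $\psi^2$ fixes a point of $D_1$, and hence fixes its whole orbit pointwise. This orbit visits $D_2$, so it meets $\partial D_1$. But $\psi^2$ fixes no point of $\partial D_1$.
\end{proof}

\begin{theorem}[Universality of Two Blocks]\label{thm:main}
Let $\M$ be a closed connected manifold of dimension $d\ge3$. For every $f\in\Diff(\M)$ and $\varepsilon>0$ there are two blocks $F_1,F_2$, each with one hidden layer, such that
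\[
\max_{p\in\M}\|F_2(F_1(p))-f(p)\|<\varepsilon .
\]
One block does not suffice, so $L(\M)=2$.
\end{theorem}
\begin{proof}
Let $C_s$ be the component of $\Omega_1$ that contains $s$. Every component of $\Omega_2$ inside $C_s$ is reached from that of $s$ through finitely many tangencies. By Proposition~\ref{prop:base} and Lemma~\ref{lem:tan}, all these components lie in $\cS_2$. For odd $d$ this step is immediate, as $\Omega_1=\Omega_2$. Since $\Omega_2$ is dense, $C_s\subset\cS_2$.

Every component of $\Omega_1$ is reached from $C_s$ through finitely many crossings, so Lemma~\ref{lem:cross} gives $\Omega_1\subset\cS_2$. Since $\Omega_1$ is dense, $\cS_2=\Diff(\M)$. Now apply Lemmas~\ref{lem:neural} and~\ref{lem:one}.
\end{proof}

\begin{corollary}[Two-Block Normalizing Flows]
Let $d\ge3$, and let $\mu,\nu$ be probability measures on $\M$ with smooth positive densities. For every $\varepsilon>0$ there are two blocks such that $(F_2F_1)_\#\mu$ is within $\varepsilon$ of $\nu$ in the Wasserstein distance $W_\infty$.
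\end{corollary}
\begin{proof}
By \citet{moser}, some $f\in\Diff(\M)$ satisfies $f_\#\mu=\nu$. Approximate $f$ as in Theorem~\ref{thm:main}, and couple $F_2F_1(p)$ with $f(p)$ for $p\sim\mu$.
\end{proof}

\section{The circle and orientable surfaces}

Condition \eqref{eq:free} requires two generic arcs to be disjoint, which fails on surfaces. The theorem itself also fails there, as we deduce from known results. A \emph{homogeneous quasimorphism} on a group is a real function $\Phi$ with $\Phi(f^j)=j\Phi(f)$ for all integers $j$, and with $|\Phi(fg)-\Phi(f)-\Phi(g)|\le D$ for some constant $D$. On a closed orientable surface of positive genus the following facts hold.
\begin{itemize}
\item[(S1)] There is a nonzero homogeneous quasimorphism $\Phi$ on $\Diff(\M)$ that is continuous in the uniform topology \citep{bhw}. It comes from the counting construction of \citet{bf} on the fine curve graph, and so vanishes on maps that do not act hyperbolically on that graph.
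\item[(S2)] An element of $\Diff(\M)$ that acts hyperbolically is isotopic to a pseudo-Anosov map relative to a finite invariant set, and thus has positive topological entropy. See \citet{bhmmw} for the torus and \citet{gm} for higher genus.
\item[(S3)] Flows on compact surfaces have zero topological entropy \citep{young}.
\end{itemize}

\begin{theorem}[Depth in Low Dimensions]\label{thm:low}
We have $L(S^1)=L(S^2)=2$. If $\M$ is a closed orientable surface of positive genus, then $L(\M)=\infty$.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:neural} and~\ref{lem:one} give $L(\M)\ge2$ in all cases.

Given $f\in\Diff(S^1)$, take a M\"obius flow with sink $p$ and source $q\ne f(p)$, and let $T$ be its map at a large time. For a small interval $I$ around $q$, the map $fT$ contracts the complement of $I$ into itself, and its inverse contracts $I$ into itself. So $fT$ has exactly two fixed points, a sink and a source, and is topologically conjugate to $T$. Approximating the conjugacy by diffeomorphisms gives $fT\in\cS_1$. Hence $f\in\cS_2$.

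On $S^2$, carry out the construction of Section~\ref{sec:field} with two discs $H_0,H_1$ and no saddles. Then $P=Q=Z$ consists of two points, and the proof of Proposition~\ref{prop:base} applies unchanged. Generic paths have no crossings, so the dense set $\Omega_1=\Omega_2$ is connected. Hence $\cS_2=\Diff(S^2)$.

In positive genus, (S1)--(S3) show that $\Phi$ vanishes on flow maps. Thus $|\Phi|\le(L-1)D$ on products of $L$ flow maps and, by continuity, on $\cS_L$. Since $\Phi$ is nonzero and homogeneous, it is unbounded. So $\cS_L\ne\Diff(\M)$ for every $L$.
\end{proof}

This obstruction disappears if a set of small area may be discarded. We use an open cell of full measure \citep{sakai}, as \citet{ko} do for cycle generative models.

\begin{proposition}
Let $\M$ be a closed orientable surface, let $f\in\Diff(\M)$, and let $\delta>0$. There is a compact set $E$, whose complement has area less than $\delta$, on which $f$ is a uniform limit of products of two blocks.
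\end{proposition}
\begin{proof}
Let $U\cong\R^2$ be the complement of the cut locus of a point. The open set $U\cap f^{-1}(U)$ has full measure. By Vitali's covering theorem it contains a finite union $E$ of disjoint smooth closed discs whose complement has area less than $\delta$. The inclusion and $f$ are orientation-preserving embeddings of $E$ in $U$. The disc theorem \citep{hirsch} therefore gives $g\in G(U)$ with $g=f$ on $E$.

Let $\psi^t$ be a flow supported in $U$ that contracts the support of $g$ to a point. Then $|\psi^tg^{-1}\psi^{-t}|\to0$, so $(g\psi^tg^{-1})\psi^{-t}\to g$ uniformly. Thus $g\in\cS_2$, and Lemma~\ref{lem:neural} applies.
\end{proof}

\section{Conclusion and future work}

On a closed manifold of dimension at least three, a neural ODE that changes its vector field once can approximate everything that a fully time-dependent one can. We have determined the least universal depth for all closed connected manifolds except the nonorientable surfaces, which we leave open. Our construction uses long integration times and strongly distorting changes of coordinates, and it gives no bound on widths or Lipschitz constants. It would be useful to know how quickly these costs fall when more than two blocks are allowed.

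\end{document}
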